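\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\title{Recovering Imbalanced Clusters at the Low-Degree Threshold\\ via Lifted Projection Pursuit}
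\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eppert, Mukherjee and Ghoshdastidar showed that gradient-based projection pursuit finds a hidden direction in $\R^d$ carrying two clusters of weights $p$ and $1-p$ from $\widetilde{\cO}(d^2p^2)$ samples. They proved a low-degree lower bound of $\widetilde{\Omega}(d^{3/2}p)$ and left the gap open.
We close the gap and extend both bounds to a tradeoff between samples and computation.
For every $1\le\ell\le dp^2/16$, gradient ascent over symmetric tensors of order $\ell$ recovers the direction from $\cO(d^{3/2}p/\sqrt{\ell})$ samples in time $(d/\ell)^{\cO(\ell)}$.
Conversely, the degree-$\ell$ likelihood ratio stays bounded below a constant multiple of the same sample size.
Neither bound loses a logarithmic factor, and the tradeoff runs all the way down to $\cO(d)$ samples.
The algorithm tolerates noise within the clusters, since its analysis uses only the skewness and the eighth moment of the planted distribution.
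\end{abstract}

\section{Introduction}
Projection pursuit~\cite{FT} searches for directions in which a dataset looks non-Gaussian by optimizing a projection index. Skewness is a natural index for two clusters of unequal size. The skewness vector of M\'ori, Rohatgi and Sz\'ekely~\cite{MRS} and related third-moment statistics estimate the separating direction without labels, and their behavior in fixed dimension is well understood~\cite{RNV}. In high dimension, the number of samples needed appears to depend on how much computation is allowed.

This dependence is usually studied in the planted vector setting, also called non-Gaussian component analysis, where the data are Gaussian in all directions but one. When the planted distribution first differs from a Gaussian in its $k$-th moment, the predicted threshold for efficient algorithms is $d^{k/2}$ samples. Spectral methods~\cite{DH} and smoothed stochastic gradient descent~\cite{RBG} have been analyzed at this scale, under assumptions that are not uniform over increasingly imbalanced clusters. For symmetric $p$-sparse vectors, Mao and Wein~\cite{MW}, building on~\cite{HSSS}, identified the threshold $d^2p^2$ up to logarithms. Guruswami, Hsieh and Raghavendra~\cite{GHR} recover sparse vectors from $n$ samples in time $\exp(\widetilde{\cO}(d^2/n))$.

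Eppert, Mukherjee and Ghoshdastidar~\cite{EMG} considered two clusters whose smaller weight $p$ may vanish with $d$. Their main theorem states that, for small $p>d^{-1/2}$, gradient ascent on the index $\max\{0,x\}^2$ succeeds with $\widetilde{\cO}(d^2p^2)$ samples. Their low-degree lower bound is smaller by a factor of about $p\sqrt d$, and they ask whether some algorithm attains it.

More is known for tensor PCA, where a rank-one tensor is observed in Gaussian noise. At order three, the predicted threshold is reached by a partial trace followed by power iteration~\cite{ADGM}. Damian et al.~\cite{DPLB} use this scheme with shrinking batches for single-index models. Weaker signals can be handled at a higher cost by sum-of-squares relaxations~\cite{BGL}, Kikuchi matrices~\cite{WEM} or operators on symmetric tensors~\cite{Has}. Kothari and Xu~\cite{KX} removed the logarithmic loss from this tradeoff for levels up to a small power of $d$; see also~\cite{Li}, and~\cite{SH} for $k$XOR. These results do not apply directly to an empirical third-moment tensor. Its $d^3$ entries are computed from far fewer independent variables, and their variances are of different orders as $p\to0$.

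\subsection{Our Contributions}
Our main result is a family of gradient-based algorithms, indexed by a level $1\le\ell\le dp^2/16$, that reach correlation $1-\beta$ with the hidden direction from
\[
n=\cO\Big(\frac{d^{3/2}p}{\sqrt\ell}+\frac d\beta\Big)
\]
samples in time $n(d/\ell)^{\cO(\ell)}$. The first level answers the question of~\cite{EMG}. Larger constant levels make the leading constant arbitrarily small in polynomial time. At the last level the sample size is linear in $d$.

We also give a variant of the first level that makes one pass over the data in time $\cO(nd)$. This variant adapts~\cite{ADGM,DPLB}, and our addition there is an analysis that is uniform in $p$. The main new step is the passage to higher levels. We multiply $\ell$ independent moment tensors and run gradient ascent on the resulting cubic index over symmetric tensors. The use of this space follows~\cite{WEM,Has}, and tensor products of the data also appear as initial states in~\cite{Has,SOKB}. Those works rely on spectral norm bounds, whereas we need only two moments of each iterate. Two moments give an exponentially small success probability, which we amplify by adding fresh noise and applying reverse hypercontractivity. A related use of concentration of measure to boost a success probability appears in~\cite{DDNS}.

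Finally, we sharpen the lower bound. At degree $D$, the proof in~\cite{EMG} covers $n\lesssim d^{3/2}p/D^{10.5}$. We extend this to $n\lesssim d^{3/2}p/\sqrt D$, which agrees with the upper bound at $D=\ell$. For noisy clusters we also show that no estimator avoids the term $d/\beta$. Remark~\ref{rem:scope} discusses the scope of these lower bounds, including lattice methods for exactly discrete clusters.

\subsection{Document Structure}
Section~\ref{sec:setup} introduces the model and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:general} states the guarantees for general skewed distributions, and Section~\ref{sec:clusters} specializes them to imbalanced clusters. Section~\ref{sec:lower} gives the lower bounds. The longer proofs are in the appendices.

\section{Main Results}
The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on the constant $C_0$ in the sample size conditions. Vectors and tensors carry the Euclidean inner product. We write $h_j$ for the monic Hermite polynomials, so $h_2(x)=x^2-1$ and $h_3(x)=x^3-3x$. Running times count arithmetic operations, and $d\ge3$ throughout.

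\subsection{Setup}\label{sec:setup}
\begin{definition}[Planted Vector Setting]
Let $u^*\in\R^d$ be an unknown unit vector, and put $P=u^*{u^*}^\top$ and $Q=I_d-P$. For a distribution $\cF$ on $\R$, let $\cD_\cF$ be the law of $\nu u^*+z$, where $\nu\sim\cF$ and $z\sim\cN(0,Q)$ are independent. We observe independent samples $X_1,\dots,X_n\sim\cD_\cF$.
\end{definition}

\begin{definition}[Skewed Distribution]
We call $\cF$ \emph{$(\kappa,\sigma)$-skewed} if $\E\nu=0$, $\E\nu^2=1$, $\E\nu^3=\kappa>0$ and $\E\nu^8\le\sigma^3$.
\end{definition}
Both parameters may depend on $d$. Jensen's inequality under the probability measure $\nu^2\,d\cF$ gives
\begin{equation}\label{eq:moments}
\sigma\ge1,\qquad \kappa^2\le\E\nu^4\le\sigma,\qquad \E\nu^6\le\sigma^2 .
\end{equation}

\subsection{Gradient-Based Algorithms}\label{sec:alg}
Both algorithms replace the current iterate by the normalized gradient of a cubic index. As in~\cite{EMG}, each step uses a fresh batch. For a level $1\le\ell\le d$, put
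\begin{equation}\label{eq:schedule}
\Delta=\frac{6d}{\ell},\qquad s=\lceil\log_2\log_2\Delta\rceil,\qquad f_t=2^{-t-1}\quad(1\le t<s),\qquad f_s=\frac12 .
\end{equation}
Step $t$ receives a share $f_t$ of the data. Note that $s\ge2$, $2^s\le2\log_2\Delta\le\Delta$, $\sum_tf_t\le1$ and $\sum_t1/f_t\le2^{s+1}$. We write $w\propto g$ for $w=g/\|g\|$, with an arbitrary choice if $g=0$.

Algorithm~\ref{alg:plain} is the one-pass method. It starts from the skewness vector and then follows the gradient of the index $x^3$.

\begin{algorithm}[ht]
\caption{Skewness Ascent}\label{alg:plain}
\begin{algorithmic}[1]
\State Take $\ell=1$ in \eqref{eq:schedule} and disjoint batches $\cI_1,\dots,\cI_s$ of sizes $\lfloor f_tn\rfloor$
\State $w_1\propto\sum_{i\in\cI_1}(\|X_i\|^2-d)X_i$
\For{$t=2,\dots,s$}
\State $w_t\propto\sum_{i\in\cI_t}\ip{X_i,w_{t-1}}^2X_i$
\EndFor
\State \Return $\hat u=w_s$
\end{algorithmic}
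\end{algorithm}

To lift this method, let $\cV=(\R^d)^{\otimes\ell}$ and let $\Pi$ be the orthogonal projector onto the symmetric tensors in $\cV$. Its rank $N=\binom{d+\ell-1}{\ell}$ satisfies $d\le N\le\Delta^\ell$. The third Hermite tensor of $y\in\R^d$ is
\[
H(y)_{abc}=y_ay_by_c-y_a\delta_{bc}-y_b\delta_{ac}-y_c\delta_{ab}.
\]
Let $T_1,\dots,T_\ell$ be the averages of $H$ over $\ell$ disjoint blocks of samples. Their product $\cT\in\cV\otimes\cV\otimes\cV$, and its contraction with a matrix $B$ on $\cV$, are
\begin{equation}\label{eq:lift}
\cT_{\mathbf{abc}}=\prod_{j=1}^\ell(T_j)_{a_jb_jc_j},\qquad
\cT(B)_{\mathbf c}=\sum_{\mathbf a,\mathbf b}B_{\mathbf{ab}}\cT_{\mathbf{abc}},\qquad \mathbf a,\mathbf b,\mathbf c\in[d]^\ell .
\end{equation}
The lifted projection index is $\Phi(w)=\ip{\cT,w\otimes w\otimes w}$ for symmetric $w\in\cV$. Its gradient is $3\Pi\cT(ww^\top)$. Averaging the gradient over a standard Gaussian symmetric $w$ gives $3\Pi\cT(\Pi)$, which we use as the initialization.

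A rough count suggests the gain. With blocks of size $m$, the tensor $\cT$ has a spike of size $\kappa^\ell$ and entrywise noise variance about $m^{-\ell}$, in dimension about $(d/\ell)^\ell$. Skewness ascent needs the squared signal-to-noise ratio to exceed the dimension to the power $3/2$. This reads $m\kappa^2\gtrsim(d/\ell)^{3/2}$, so that $\ell m\approx d^{3/2}/(\kappa^2\sqrt\ell)$ samples are used.

A product of $\ell$ random tensors need not concentrate, so one run may fail with probability close to one. Algorithm~\ref{alg:lifted} therefore makes many trials on the same data, each with new artificial noise, and selects a candidate on held-out samples. We discard at most two samples so that $3$ divides $n$.

\begin{algorithm}[ht]
\caption{Lifted Skewness Ascent at level $\ell$}\label{alg:lifted}
\begin{algorithmic}[1]
\State Split the data into three equal parts $\cI,\cI',\cI''$ and set $M=\lceil\Delta^{13\ell}\rceil$
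\State Fix disjoint blocks in $\cI$: for each $t\le s$, take $2\ell$ blocks of size $m_t=\lfloor f_tn/(6\ell)\rfloor$
\For{each of $M$ independent trials}
\State $Y_i\gets\frac12X_i+\frac{\sqrt3}{2}g_i$ for $i\in\cI$, with new independent $g_i\sim\cN(0,I_d)$
\State $B\gets\Pi$
\For{$t=1,\dots,s$}
\State Choose $\ell$ of the $2\ell$ blocks of step $t$ uniformly at random
\State Form $\cT$ from the averages of $H(Y_i)$ over the chosen blocks
\State $w_t\propto\Pi\cT(B)$ and $B\gets w_tw_t^\top$
\EndFor
\State Reshape $w_s$ into a $d\times d^{\ell-1}$ matrix $W$ and store a top unit eigenvector of $WW^\top$
\EndFor
\State Split $\cI'$ into $J=\lceil8\log(Md)\rceil$ groups of size $\lfloor n/(3J)\rfloor$
\State For each stored $v$, let $\psi(v)$ be the median of the group averages of $\ip{X_i,v}^3$
\State Let $\hat v$ maximize $|\psi(v)|$ over the stored vectors
\State \Return $\hat u\propto\sum_{i\in\cI''}\ip{X_i,\hat v}^2X_i$
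\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity Bounds}\label{sec:general}
Neither algorithm needs to know $\cF$, $\kappa$ or $\sigma$. In both statements below, $C_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:lifted}
Let $\cF$ be $(\kappa,\sigma)$-skewed, let $\ell$ be an integer with $1\le\ell\le d/\sigma^2$, and suppose that
\[
n\ge C_0\,\frac{d^{3/2}}{\kappa^2\sqrt\ell}.
\]
Then Algorithm~\ref{alg:lifted} runs in time $n(6d/\ell)^{\cO(\ell)}$, and with probability at least $1-Cd^{-1/4}$,
\begin{equation}\label{eq:rate}
1-\ip{\hat u,u^*}\le C\,\frac{\sigma d}{n\kappa^2}.
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:plain}
Let $\cF$ be $(\kappa,\sigma)$-skewed and $n\ge C_0(d^{3/2}+\sigma d)/\kappa^2$. Then Algorithm~\ref{alg:plain}, which uses one pass, time $\cO(nd)$ and memory $\cO(d)$, satisfies \eqref{eq:rate} with probability at least $1-C(d^{-1/2}+\sigma/d)\log d$.
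\end{proposition}

We prove Proposition~\ref{prop:plain} in Appendix~\ref{app:plain} and Theorem~\ref{thm:lifted} in Appendix~\ref{app:lifted}.

\subsection{Application of Theorem~\ref{thm:lifted} to Imbalanced Clusters}\label{sec:clusters}
\begin{definition}[Imbalanced Clusters]
Let $0<p<1/2$ and $0<\lambda\le1$. Let $\nu_0$ equal $\mu_1=\sqrt{(1-p)/p}$ with probability $p$ and $\mu_2=-\sqrt{p/(1-p)}$ otherwise. We write $\cB_\lambda(p)$ for the law of $\lambda\nu_0+\sqrt{1-\lambda^2}\,\gamma$, where $\gamma\sim\cN(0,1)$ is independent of $\nu_0$.
\end{definition}
The model of~\cite{EMG} is the case $\lambda=1$. For $\lambda<1$, each cluster has a Gaussian spread along $u^*$. The skewness is
\begin{equation}\label{eq:kappa}
\kappa=\frac{\lambda^3(1-2p)}{\sqrt{p(1-p)}}.
\end{equation}

\begin{theorem}\label{thm:clusters}
Let $\cF=\cB_\lambda(p)$ with $p\le1/3$ and $1/2\le\lambda\le1$, and let $0<\beta<1$.
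\begin{enumerate}
\item[(i)] For every integer $1\le\ell\le dp^2/16$ and every
\[
n\ge C\Big(\frac{d^{3/2}p}{\sqrt\ell}+\frac d\beta\Big),
\]
Algorithm~\ref{alg:lifted} achieves $\ip{\hat u,u^*}\ge1-\beta$ in time $n(d/\ell)^{\cO(\ell)}$ with probability at least $1-Cd^{-1/4}$.
\item[(ii)] For every $n\ge C(d^{3/2}p+d/\beta)$, Algorithm~\ref{alg:plain} achieves $\ip{\hat u,u^*}\ge1-\beta$ in time $\cO(nd)$ with probability at least $1-C(d^{-1/2}+(dp)^{-1})\log d$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:kappa}, $\kappa\ge1/(24\sqrt p)$. Since $\nu_0^2\le1/p$, we have $\E\nu_0^8\le p^{-3}$. The Minkowski and Cauchy--Schwarz inequalities give $\E\nu^8\le(p^{-3/4}+105^{1/4})^4\le64p^{-3}$. Hence we may take $\sigma=4/p$, and then $\sigma/\kappa^2\le C$. Apply Theorem~\ref{thm:lifted} and Proposition~\ref{prop:plain}.
\end{proof}

Consider fixed $\beta$ and $d^{-1/2}\le p\le1/3$. Part (ii) saves a factor $p\sqrt d$, and all logarithms, over the main theorem of~\cite{EMG}. For any fixed $\varepsilon>0$, polynomial time is enough with $\varepsilon d^{3/2}p+\cO(d)$ samples. To see this, take $\ell=\min\{\lceil C^2/\varepsilon^2\rceil,\lfloor dp^2/16\rfloor\}$, or use (ii) if $dp^2<16$. The largest level uses $\cO(d)$ samples and time $\exp(\cO(dp^2\log(1/p)))$. Weights $1/3<p<1/2$ are covered by Theorem~\ref{thm:lifted} directly, with $\sigma=\cO(1)$ and $\kappa$ from \eqref{eq:kappa}.

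\section{Statistical and Computational Lower Bounds}\label{sec:lower}
Following~\cite{MW,EMG}, we measure computational difficulty through a testing problem.

\begin{problem}\label{prob:test}
Under $\mathcal H_0$, the $n$ samples are independent $\cN(0,I_d)$ vectors. Under $\mathcal H_1$, the direction $u^*$ is uniform on the sphere and, given $u^*$, the samples are independent with law $\cD_\cF$. Decide which hypothesis holds.
\end{problem}

An accurate estimate of $u^*$ yields a test, by measuring the skewness of held-out samples along it. The norm of the degree-$D$ likelihood ratio is
\[
\|L^{\le D}\|=\sup_{\deg f\le D}\frac{\E_{\mathcal H_1}f}{(\E_{\mathcal H_0}f^2)^{1/2}}.
\]
A bounded norm is commonly read as evidence against algorithms with running time $e^{D}$, up to logarithmic factors in the exponent~\cite{Hop,KWB}.

\begin{theorem}\label{thm:lowdeg}
Let $\cF=\cB_\lambda(p)$, with $\kappa$ as in \eqref{eq:kappa}, and let $1\le D\le dp^2/16$. In Problem~\ref{prob:test}, $\|L^{\le D}\|^2\le2$ whenever
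\[
n\le10^{-4}\min\Big\{\frac{d^{3/2}}{\kappa^2\sqrt D},\ \frac{d^2p^2}{D}\Big\}.
\]
In particular, this holds whenever $n\le10^{-4}\,d^{3/2}p/\sqrt D$.
\end{theorem}

A standard application of Fano's inequality accounts for the other term in Theorem~\ref{thm:clusters}.

\begin{proposition}\label{prop:fano}
Let $\cF=\cB_\lambda(p)$ with $\lambda<1$, and let $0<\beta\le1/36$. If a unit-vector estimator satisfies $\ip{\hat u,u^*}\ge1-\beta$ with probability at least $2/3$ for every $u^*$, then $n\ge c(1-\lambda^2)d/\beta$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:lowdeg} is a statement about polynomials and does not rule out all efficient algorithms. The general conjecture linking the two has counterexamples~\cite{Mao}. Moreover, when the planted distribution is exactly discrete, as at $\lambda=1$, lattice reduction can recover $u^*$ from about $d$ samples~\cite{ZSWB,DK}. This is fewer than either~\cite{EMG} or our polynomial-time algorithms need when $p\gg d^{-1/2}$. Lattice methods require essentially noiseless data and do not cover any fixed $\lambda<1$, while Theorem~\ref{thm:clusters} is uniform over $1/2\le\lambda\le1$.
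\end{remark}

\section{Conclusion}
Gradient-based projection pursuit attains the low-degree threshold for imbalanced clusters. At level $\ell$ it needs $\cO(d^{3/2}p/\sqrt\ell)$ samples, which matches the degree-$\ell$ lower bound up to a constant, from polynomial time down to a linear sample size. The constants in the lifted algorithm are very large, and we make no claim about its practical performance. Our results also leave open whether the bound $d^2p^2$ is tight for the particular algorithm of~\cite{EMG}.

\appendix
\section{Proof of Proposition~\ref{prop:plain}}\label{app:plain}
In the appendices we write $u=u^*$. For $w\in\R^d$, let $\err(w)=\|Qw\|^2/\ip{w,u}^2$. A unit vector with $\ip{w,u}>0$ satisfies $1-\ip{w,u}\le\err(w)$. The two lemmas of this section are also used for Theorem~\ref{thm:lifted}.

\begin{lemma}[Schedule]\label{lem:schedule}
With the notation \eqref{eq:schedule}, let $r_t=\max\{\sqrt\sigma,\sqrt\Delta\,2^{1-t-2^t}\}$ for $0\le t<s$. Then $r_t\le r_0=\max\{\sqrt\sigma,\sqrt\Delta\}$, $r_{s-1}=\sqrt\sigma$, and
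\[
r_{t-1}^2\le16(\sqrt\Delta+\sigma)f_tr_t\qquad(1\le t<s).
\]
\end{lemma}
\begin{proof}
The first claim is immediate, and the second follows from $s\ge2$ and $2^{2^{s-1}}\ge\sqrt\Delta$. If $r_{t-1}$ equals the second term of the maximum, then $r_{t-1}^2/f_t=\Delta2^{5-t-2^t}\le16\sqrt\Delta\,r_t$. Otherwise,
\[
r_{t-1}^2/f_t\le2^s\sigma\le8\Delta^{1/4}\sigma\le4(\sqrt\Delta+\sigma)\sqrt\sigma\le4(\sqrt\Delta+\sigma)r_t.\qedhere
\]
\end{proof}

\begin{lemma}[One gradient step]\label{lem:step}
Let $\cF$ be $(\kappa,\sigma)$-skewed and let $B\succeq0$ be a fixed $d\times d$ matrix with $u^\top Bu=1$. Let $a,b\in\R$ satisfy $b\ge\max\{\sqrt\sigma,\|B\|_F,|\tr B-a|\}$, and put $G=\frac1m\sum_{i=1}^m(X_i^\top BX_i-a)X_i$. With probability at least $1-C(\sigma^2+b^2)/(m\kappa^2)-C/d$,
\[
\ip{G,u}\ge\frac\kappa2\qquad\text{and}\qquad\err(G)\le\frac{Cdb^2}{m\kappa^2}.
\]
\end{lemma}
\begin{proof}
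For $X=\nu u+z$, write $q=X^\top BX-a=(\nu^2-1)+\nu\xi+\zeta$, where
\[
\xi=2\ip{Bu,z},\qquad\zeta=z^\top Bz-\tr(QBQ)+\tr B-a .
\]
The variable $\xi$ is centered Gaussian with variance at most $4u^\top B^2u\le4\|B\|_{op}\le4b$. The variable $\zeta$ is an even quadratic polynomial in $z$ with $\E\zeta^2\le3b^2$, so $\E\zeta^8\le Cb^8$ by Gaussian hypercontractivity. Both are independent of $\nu$. It follows that $\E q\nu=\kappa$ and $\E qz=0$. By \eqref{eq:moments} and Cauchy--Schwarz, for every unit vector $e$,
\begin{align*}
\E q^2\nu^2&\le C(\sigma^2+\sigma b+b^2)\le C(\sigma^2+b^2),\\
\E q^2\ip{z,e}^2&\le C(\sigma+b+b^2)\le Cb^2,\\
\E q^4\|z\|^4&\le Cd^2(\sigma^3+\sigma b^2+b^4)\le Cd^2\sigma b^4 .
\end{align*}
The first line and Chebyshev's inequality give the claim on $\ip{G,u}$.

The vectors $q_iz_i$ are independent and centered, with covariance $\Gamma\preceq Cb^2I_d$. Hence $\|mQG\|^2=\|\sum_iq_iz_i\|^2$ has mean at most $Cmdb^2$ and variance
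\[
m\Var(q^2\|z\|^2)+2m(m-1)\|\Gamma\|_F^2\le C(md^2\sigma+m^2d)b^4 .
\]
So $\|QG\|^2\le Cdb^2/m$, except with probability $C\sigma/m+C/d$. Finally, $\sigma\le\sigma^2/\kappa^2$ by \eqref{eq:moments}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
Here $\Delta=6d$. Since $n\ge C_0d$ and $f_t\ge1/\Delta$, batch $t$ has at least $f_tn/2$ samples. We show by induction that $\err(w_t)\le r_t$ for $1\le t<s$.

At step $t$, condition on the earlier batches and apply Lemma~\ref{lem:step} with $b=2r_{t-1}$. For $t=1$, take $B=I_d$ and $a=d$. For $t\ge2$, take $B=w_{t-1}w_{t-1}^\top/\ip{w_{t-1},u}^2$ and $a=0$, for which $\|B\|_F=\tr B=1+\err(w_{t-1})\le b$. The lemma gives $\ip{w_t,u}>0$ and
\[
\err(w_t)\le\frac{Cdr_{t-1}^2}{f_tn\kappa^2}.
\]
For $t<s$, this is at most $r_t$ by Lemma~\ref{lem:schedule}, once $C_0$ is large. For $t=s$, it is at most $C\sigma d/(n\kappa^2)$, which gives \eqref{eq:rate}. The failure probabilities sum to at most
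\[
\frac{C2^s(\sigma^2+d)}{n\kappa^2}+\frac{Cs}d\le C\Big(\frac\sigma d+\frac1{\sqrt d}\Big)\log d.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lifted}}\label{app:lifted}
\subsection{A Single Block}
Let $R=\sqrt\sigma P+Q$. We call a random tensor $T\in(\R^d)^{\otimes3}$ \emph{$\epsilon$-accurate} if
\[
\E T=u^{\otimes3}\qquad\text{and}\qquad\Var\ip{T,A}\le\epsilon\ip{A,R^{\otimes3}A}\quad\text{for all }A\in(\R^d)^{\otimes3}.
\]
In one trial, write $Y_i=\nu_i'u+z_i'$ with $\nu_i'=\frac12\nu_i+\frac{\sqrt3}2\ip{g_i,u}$ and $z_i'=\frac12z_i+\frac{\sqrt3}2Qg_i$. The $z_i'$ are independent $\cN(0,Q)$ vectors, independent of all the $\nu_i$ and $\nu_i'$. A block of size $m$ is \emph{good} if, with sums over the block,
\[
\hat\kappa:=\frac1m\sum h_3(\nu_i')\ge\frac\kappa{16},\qquad\frac1m\sum(\nu_i')^2\le2,\qquad\frac1m\sum h_2(\nu_i')^2\le4\sigma .
\]

\begin{lemma}\label{lem:block}
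A block is good with probability at least $1-C\sigma^2/(m\kappa^2)$. Conditionally on any values of the $\nu_i'$ that make it good, $\frac1{m\hat\kappa}\sum H(Y_i)$ is $3072/(m\kappa^2)$-accurate.
\end{lemma}
\begin{proof}
The three summands have means $\kappa/8$, $1$ and $2+(\E\nu^4-3)/16\le3\sigma$. Their variances are at most $C\sigma^2$, $C\sigma$ and $C\sigma^3$. Chebyshev's inequality and $\kappa^2\le\sigma$ give the first claim.

For the second claim, we may assume that $A$ is symmetric. Indeed, symmetrization preserves $\ip{H(y),A}$ and is an orthogonal projection commuting with $R^{\otimes3}$. Use an orthonormal basis whose first vector is $u$. Index the entries of $A$ by their multiplicity vectors $\alpha\in\mathbb N^d$, $|\alpha|=3$. Then
\[
\ip{H(y),A}=\sum_\alpha\frac6{\alpha!}A_\alpha\prod_{k=1}^dh_{\alpha_k}(y_k),\qquad
\ip{A,R^{\otimes3}A}=\sum_\alpha\frac6{\alpha!}\sigma^{\alpha_1/2}A_\alpha^2 .
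\]
Given $y_1$, the term with $\alpha_1=3$ is constant. The other terms are centered and mutually orthogonal, because $y_2,\dots,y_d$ are independent standard Gaussians. Thus $\frac1m\sum H(Y_i)$ has conditional mean $\hat\kappa u^{\otimes3}$. Its inner product with $A$ has conditional variance
\[
\frac6m\sum_{\alpha:\,\alpha_1\le2}\frac6{\alpha!}A_\alpha^2\cdot\frac1m\sum_i\frac{h_{\alpha_1}(\nu_i')^2}{\alpha_1!}\le\frac{12}m\ip{A,R^{\otimes3}A}.
\]
Dividing by $\hat\kappa^2\ge\kappa^2/256$ finishes the proof.
\end{proof}

\subsection{A Lifted Gradient Step}
Let $U=u^{\otimes\ell}$. For $S\subseteq[\ell]$, let $E_S$ be the projector on $\cV$ that acts as $Q$ in the positions in $S$ and as $P$ elsewhere. These projectors are mutually orthogonal and sum to the identity, and $E_\emptyset=UU^\top$. We track all of these components of an iterate.

For $r>0$ and $K\ge1$, a symmetric $w\in\cV$ is \emph{$(r,K)$-aligned} if $\ip{w,U}\ne0$ and
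\[
\|E_Sw\|^2\le Kr^{|S|}\ip{w,U}^2\qquad\text{for all }S .
\]
A matrix $B$ on $\cV$ is \emph{$(r,K)$-aligned} if $\ip{U,BU}>0$ and
\[
\|E_SBE_{S'}\|_F^2\le K^2r^{|S|+|S'|}\ip{U,BU}^2\qquad\text{for all }S,S' .
\]
Both properties are preserved by positive scaling and by increasing $r$ or $K$. If $w$ is $(r,K)$-aligned, so is $ww^\top$. The next lemma is where symmetrization replaces $d$ by $\Delta=6d/\ell$.

\begin{lemma}\label{lem:trace}
For every $S$, $\tr(\Pi E_S)\le\Delta^{|S|}$. Moreover, $\Pi$ is $(\sqrt\Delta,1)$-aligned.
\end{lemma}
\begin{proof}
The projector $E_{(k)}=\sum_{|S|=k}E_S$ commutes with permutations of the positions, and hence with $\Pi$. The range of $\Pi E_{(k)}$ is isomorphic to the space of symmetric tensors of order $k$ over $u^\perp$, which has dimension $\binom{d+k-2}k$. By symmetry, $\tr(\Pi E_S)$ depends only on $k=|S|$. It equals $1$ for $k=0$, and for $1\le k\le\ell\le d$,
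\[
\tr(\Pi E_S)=\binom{d+k-2}k\Big/\binom\ell k\le\frac{(2ed/k)^k}{(\ell/k)^k}\le\Delta^k .
\]
The same commutation gives $E_S\Pi E_{S'}=0$ if $|S|\ne|S'|$. If $|S|=|S'|=k$, then $\|E_S\Pi E_{S'}\|_F^2\le\|E_S\Pi\|_F^2=\tr(\Pi E_S)\le(\sqrt\Delta)^{2k}$. Finally, $\ip{U,\Pi U}=1$.
\end{proof}

\begin{lemma}\label{lem:liftstep}
Let $T_1,\dots,T_\ell$ be independent and $\epsilon$-accurate, let $\cT$ be as in \eqref{eq:lift}, and let $B$ be a fixed $(r,K)$-aligned matrix. Put $\tau=\epsilon(\sqrt\sigma+r)^2$ and let $V\ge K^2\exp(\ell\tau\sqrt\sigma)$. Then $w=\Pi\cT(B)$ is $(64\Delta\tau,V^2)$-aligned with probability at least $1/(8V)$.
\end{lemma}
\begin{proof}
Scale $B$ so that $\ip{U,BU}=1$. By independence, $\E\cT=U\otimes U\otimes U$, and so $\E\ip{w,U}=1$.

Viewed as a vector, each $T_j$ has second moment matrix at most $\Omega=P^{\otimes3}+\epsilon R^{\otimes3}$ in the semidefinite order. Tensor products of positive semidefinite matrices preserve this order. Hence the second moment matrix of $\cT$ is at most $\Omega^{\otimes\ell}$, after the regrouping of indices in \eqref{eq:lift}. Expanding every $R$ as $\sqrt\sigma P+Q$ gives
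\[
\Omega^{\otimes\ell}=\sum_{S,S',S''}\omega_{S,S',S''}\,E_S\otimes E_{S'}\otimes E_{S''}
\]
with nonnegative coefficients. For $y\in\cV$ we have $\ip{\cT(B),y}=\ip{\cT,B\otimes y}$, and therefore
\begin{align*}
\E\ip{\cT(B),y}^2&\le\sum\omega_{S,S',S''}\|E_SBE_{S'}\|_F^2\|E_{S''}y\|^2\\
&\le K^2\sum\omega_{S,S',S''}\,r^{|S|+|S'|}\|E_{S''}y\|^2
=K^2\ip{y,(P+\tau R)^{\otimes\ell}y}.
\end{align*}
The equality holds because the sum factors over the $\ell$ positions. In each position it replaces $P$ by $1$ and $Q$ by $r$ in the first two factors of $\Omega$, which turns $\Omega$ into $P+\epsilon(\sqrt\sigma+r)^2R$.

Since $P+\tau R\preceq(1+\tau\sqrt\sigma)(P+\tau Q)$, and $(P+\tau Q)^{\otimes\ell}=\sum_S\tau^{|S|}E_S$ commutes with $\Pi$, we obtain $\E ww^\top\preceq V\,\Pi(P+\tau Q)^{\otimes\ell}$. Lemma~\ref{lem:trace} now gives
\begin{equation}\label{eq:second}
\E\|E_Sw\|^2\le V\tau^{|S|}\tr(\Pi E_S)\le V(\Delta\tau)^{|S|}.
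\end{equation}

In particular, $\E\ip{w,U}^2\le V$. By Cauchy--Schwarz, $1\le\frac12+\sqrt{V\,\Prob(\ip{w,U}>1/2)}$. So $\ip{w,U}>1/2$ with probability at least $1/(4V)$.

As $w$ is symmetric, $\|E_Sw\|$ depends only on $|S|$. Apply Markov's inequality to \eqref{eq:second} once for each size $k\ge1$. Outside an event of probability $\sum_{k\ge1}2^{-k}/(8V)\le1/(8V)$, all nonempty $S$ satisfy $\|E_Sw\|^2\le8V^2(2\Delta\tau)^{|S|}$. With probability at least $1/(8V)$ both conclusions hold, and then for all nonempty $S$,
\[
\|E_Sw\|^2\le32V^2(2\Delta\tau)^{|S|}\ip{w,U}^2\le V^2(64\Delta\tau)^{|S|}\ip{w,U}^2 .
\]
The condition for $S=\emptyset$ holds because $V\ge1$.
\end{proof}

\subsection{Rounding and Amplification}
\begin{lemma}\label{lem:round}
Let $w$ be a unit $(4^{-10},2^\ell)$-aligned tensor, and let $W$ be its reshaping into a $d\times d^{\ell-1}$ matrix. A top unit eigenvector $v$ of $WW^\top$ satisfies $\ip{v,u}^2\ge4/5$.
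\end{lemma}
\begin{proof}
Draw a set $S$ with probability $\|E_Sw\|^2\le2^\ell4^{-10|S|}$. There are $2^\ell$ sets, so $\E4^{10|S|}\le4^\ell$. Jensen's inequality gives $\E|S|\le\ell/10$. By symmetry,
\[
u^\top WW^\top u=\Prob(1\notin S)=1-\E|S|/\ell\ge9/10 .
\]
The matrix $WW^\top$ has trace one, so its eigenvalues other than the largest are at most $1/10$. Hence $9/10\le\ip{v,u}^2+1/10$.
\end{proof}

We use Borell's reverse hypercontractive inequality~\cite{Bor}. Let $Z,Z''$ be independent standard Gaussian vectors and $Z'=\rho Z+\sqrt{1-\rho^2}Z''$. If $F\ge0$, $a<b<1$ and $0\le\rho\le\sqrt{(1-b)/(1-a)}$, then
\[
\big\|\E[F(Z')\mid Z]\big\|_a\ge\|F(Z')\|_b,\qquad\text{where }\|\xi\|_a=(\E\xi^a)^{1/a}.
\]
Take $\rho=1/2$, $a=-1$ and $b=1/2$. For $0\le F\le1$, we obtain
\begin{equation}\label{eq:borell}
\E\Big[\frac1{\E[F(Z')\mid Z]}\Big]\le\big(\E\sqrt{F(Z')}\big)^{-2}\le\big(\E F(Z')\big)^{-2}.
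\end{equation}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{thm:lifted}]
The assumptions give $\sigma\le\sqrt\Delta$, $n\kappa^2\ge C_0\sigma d$ and $n\ge C_0d$. Thus $f_tn/(6\ell)\ge C_0/36\ge1$, and
\begin{equation}\label{eq:blocksize}
m_t\kappa^2\ge\frac{f_tn\kappa^2}{12\ell}\ge\frac{C_0}{180}f_t\Delta^{3/2}.
\end{equation}
Put $\eta=3072\cdot180/C_0$, which we may take as small as we like. Let $\boldsymbol\nu,\boldsymbol\nu',Z,Z'$ collect the variables $\nu_i,\nu_i',z_i,z_i'$ over $i\in\cI$ for one trial. The trial \emph{succeeds} if its stored vector satisfies $\ip{v,u}^2\ge4/5$.

\medskip\noindent\emph{Step 1: There are enough good blocks.}
Let $\mathcal G$ be the event, determined by $\boldsymbol\nu'$, that each step has at least $\ell$ good blocks. By Lemma~\ref{lem:block} and \eqref{eq:blocksize}, the blocks of step $t$ are bad independently, each with probability $q_t\le C\eta/(f_t\sqrt\Delta)$. For small $\eta$, we have $\sum_t4q_t\le C\eta\Delta^{-1/2}\log_2\Delta\le\Delta^{-1/4}$. Hence
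\[
\Prob(\mathcal G^c)\le\sum_t\binom{2\ell}\ell q_t^\ell\le\Big(\sum_t4q_t\Big)^\ell\le\Delta^{-\ell/4}\le d^{-1/4}.
\]
Call $\boldsymbol\nu$ \emph{typical} if $\Prob(\mathcal G\mid\boldsymbol\nu)\ge1/2$. By Markov's inequality, $\boldsymbol\nu$ is typical with probability at least $1-2d^{-1/4}$.

\medskip\noindent\emph{Step 2: A trial on good blocks.}
Condition on $\boldsymbol\nu$, $\boldsymbol\nu'$ and the block choices, and suppose that all chosen blocks are good. The block tensors are then independent. Dividing each by its $\hat\kappa>0$ does not change the iterates. After this division, those of step $t$ are $\epsilon_t$-accurate with $\epsilon_t=\eta/(f_t\Delta^{3/2})$.

Take $r_0=\sqrt\Delta,r_1,\dots,r_{s-1}$ from Lemma~\ref{lem:schedule}, set $r_s=4^{-10}$, and let $\tau_t=\epsilon_t(\sqrt\sigma+r_{t-1})^2\le4\epsilon_tr_{t-1}^2$. That lemma and $\sigma\le\sqrt\Delta$ give
\[
\tau_t\le\frac{128\eta r_t}\Delta\quad(t<s),\qquad\tau_s\le\frac{8\eta}\Delta .
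\]
For $\eta\le2^{-29}$, it follows that for every $t\le s$,
\[
64\Delta\tau_t\le r_t\qquad\text{and}\qquad\tau_t\sqrt\sigma\le\delta:=128\eta\Delta^{-1/4}.
\]
Define $K_0=1$, $V_t=K_{t-1}^2e^{\delta\ell}$ and $K_t=V_t^2$. Then $\log K_t=\frac23(4^t-1)\delta\ell$. So both $\log K_s$ and $\sum_{t\le s}\log V_t$ are at most
\[
4^s\delta\ell\le512\eta\,(\log_2\Delta)^2\Delta^{-1/4}\,\ell\le\ell\log2,
\]
provided that $\eta$ is a small enough absolute constant.

The initial matrix $\Pi$ is $(r_0,K_0)$-aligned by Lemma~\ref{lem:trace}. The matrix entering step $t$ is independent of the blocks of that step. If it is $(r_{t-1},K_{t-1})$-aligned, then Lemma~\ref{lem:liftstep} shows that $w_t$ is $(r_t,K_t)$-aligned with conditional probability at least $1/(8V_t)$. Therefore $w_s$ is $(4^{-10},2^\ell)$-aligned with probability at least $8^{-s}2^{-\ell}$. In that case the trial succeeds, by Lemma~\ref{lem:round}.

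\medskip\noindent\emph{Step 3: Some trial succeeds.}
Fix a typical $\boldsymbol\nu$. On $\mathcal G$, all chosen blocks are good with probability at least $4^{-\ell s}$. Using $2^s\le\Delta$, we get
\[
\Prob(\text{success}\mid\boldsymbol\nu)\ge\tfrac12\,4^{-\ell s}\,8^{-s}\,2^{-\ell}\ge\Delta^{-6\ell}.
\]
This probability averages over $Z$, which is shared by all trials, so we need a bound for most fixed $Z$. Let $F(Z')=\Prob(\text{success}\mid\boldsymbol\nu,Z')$. The outcome of a trial is determined by $Z'$, $\boldsymbol\nu'$ and the block choices. The last two are independent of $(Z,Z')$. Thus the success probability given the data is $\pi(Z)=\E[F(Z')\mid Z]$.

In coordinates on $u^\perp$, the vectors $Z$ and $Z'$ are standard Gaussian with correlation $1/2$. So \eqref{eq:borell} gives $\E[1/\pi(Z)]\le\Delta^{12\ell}$. The trials are independent given the data, and they all fail with probability
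\[
\E(1-\pi(Z))^M\le\E\frac1{M\pi(Z)}\le\Delta^{-\ell}\le\frac1d .
\]

\medskip\noindent\emph{Step 4: Selection and the last gradient step.}
Condition on the stored vectors. For a unit vector $v$, the variable $\ip{X,v}^3$ has mean $\kappa\ip{v,u}^3$ and variance at most $C\sigma^2$. Since $J\le C\ell\log\Delta$,
\[
\frac{n\kappa^2}{J\sigma^2}\ge\frac{cC_0\sqrt\Delta}{\log\Delta}\ge cC_0 .
\]
By Chebyshev's inequality, each group average is within $\kappa/10$ of its mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, $|\psi(v)-\kappa\ip{v,u}^3|\le\kappa/10$ for all stored $v$, except with probability $Me^{-J/8}\le1/d$. If some trial succeeded, then $|\ip{\hat v,u}|^3\ge(4/5)^{3/2}-1/5\ge1/2$.

Now apply Lemma~\ref{lem:step} on $\cI''$ with $B=\hat v\hat v^\top/\ip{\hat v,u}^2$, $a=0$ and $b=2\sqrt\sigma$. It gives \eqref{eq:rate}, except with probability $C\sigma^2/(n\kappa^2)+C/d\le Cd^{-1/2}$. The total failure probability is at most $Cd^{-1/4}$.

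\medskip\noindent\emph{Step 5: Running time.}
Store a symmetric tensor $w$ as the polynomial $x\mapsto\ip{w,x^{\otimes\ell}}$. Its $N$ coefficients are the coordinates of $w$ in an orthonormal basis, up to square roots of multinomial coefficients. The algorithm uses $\cT$ only on symmetric arguments. That restriction is given, in the same way, by the $N^3$ coefficients of
\[
(x,x',x'')\mapsto\prod_{j=1}^\ell\ip{T_j,x\otimes x'\otimes x''}.
\]
Multiplying the factors one at a time takes $\cO(\ell d^3N^3)$ operations. The rows of $W$ correspond to the partial derivatives of the polynomial of $w_s$, divided by $\ell$, so $WW^\top$ is computable in time $N^{\cO(1)}$. The block tensors cost $\cO(nd^3)$ per trial, and selection costs $\cO(Mnd)$. Since $d\le N\le\Delta^\ell$, the total is $n\Delta^{\cO(\ell)}$.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lowdeg}}
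\begin{proof}
Let $a_j=(\E h_j(\nu))^2/j!$. Mao and Wein~\cite[Lemma 6.4]{MW} show that, for any $\cF$ with finite moments,
\[
\|L^{\le D}\|^2=\sum_{k=0}^D\E\ip{v,v'}^k\sum_{\alpha\in\mathbb N^n,\ |\alpha|=k}\ \prod_{i=1}^na_{\alpha_i},
\]
where $v,v'$ are independent uniform unit vectors. The moment $\E\ip{v,v'}^k$ vanishes for odd $k$. For even $k$, it is at most $(k-1)!!/d^{k/2}\le(k/d)^{k/2}$. The inner sum is the coefficient of $t^k$ in $A(t)^n$, where $A(t)=\sum_ja_jt^j$. It is therefore at most $t^{-k}A(t)^n$ for every $t>0$.

We have $a_0=1$, $a_1=a_2=0$ and $a_3=\kappa^2/6$. Also $\E h_j(\nu)=\lambda^j\E h_j(\nu_0)$, so
\[
a_j\le\frac{2p^2h_j(\mu_1)^2+2h_j(\mu_2)^2}{j!}.
\]
Mehler's formula states that $\sum_jh_j(x)^2\theta^j/j!=(1-\theta^2)^{-1/2}\exp(\theta x^2/(1+\theta))$ for $0\le\theta<1$. Apply it at $(x,\theta)=(\mu_1,p)$ and at $(\mu_2,1/2)$, noting that $\mu_1^2\le1/p$ and $\mu_2^2\le1$. For $0<t\le p$, this gives
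\[
\sum_{j\ge4}a_jt^j\le2p^2\Big(\frac tp\Big)^4\frac{2e}{\sqrt3}+2(2t)^4\frac{2e^{1/3}}{\sqrt3}\le\frac{20t^4}{p^2}.
\]
For the term of order $1\le k\le D$, choose $t=4\sqrt{k/d}\le p$. The assumption on $n$ yields
\[
n(A(t)-1)\le k\Big(\frac{11n\kappa^2\sqrt D}{d^{3/2}}+\frac{5120nD}{d^2p^2}\Big)\le k\log2 .
\]
So this term is at most $4^{-k}2^k$, and $\|L^{\le D}\|^2\le1+\sum_{k\ge1}2^{-k}=2$. The last claim of the theorem follows from $\kappa^2\le1/p$ and $p\sqrt{d/D}\ge1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fano}}
\begin{proof}
Reveal the label $\nu_0$ of each sample, which can only help the estimator. Given its label, a sample with hidden direction $v$ has law $\cN(\lambda\nu_0v,\Sigma_v)$, where $\Sigma_v=I_d-\lambda^2vv^\top$. The Kullback--Leibler divergence between labeled samples with directions $v$ and $v'$ is
\[
\frac12\Big(\frac{\lambda^4(1-\ip{v,v'}^2)}{1-\lambda^2}+\lambda^2(v-v')^\top\Sigma_{v'}^{-1}(v-v')\Big)\le\frac{\|v-v'\|^2}{1-\lambda^2}.
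\]
By a volume argument, the unit ball of $\R^{d-1}$ contains $2^{d-1}$ points $y_j$ at mutual distance at least $1/2$. The unit vectors $v_j=(\sqrt{1-36\beta\|y_j\|^2},\,6\sqrt\beta\,y_j)$ have mutual distances between $3\sqrt\beta$ and $C\sqrt\beta$. An estimate with $\ip{\hat u,v_j}\ge1-\beta$ lies within $\sqrt{2\beta}<\frac32\sqrt\beta$ of $v_j$, so it identifies $j$. Fano's inequality gives
\[
\frac23\le\frac{Cn\beta/(1-\lambda^2)+\log2}{(d-1)\log2}.
\]
Since $d\ge3$, the claim follows.
\end{proof}

\end{document}
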